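# Chan's Rank Revealing *QR* Bounds by One Elimination Sweep

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A short proof is given of both main theorems on Chan's rank revealing *QR* algorithm, with their original constants, for real $m$ by $n$ $(m\ge n)$ matrices in exact arithmetic. The computed singular vectors are used to cancel the trailing entries of a test vector, one entry at a time. The normwise bound and the entrywise bound are the cost of this sweep for two choices of test vector. No recurrence for the entries of the triangular factor has to be set up or solved.

## 1. INTRODUCTION

Let $A\Pi=QR$ be a *QR* factorization of a real $m$ by $n$ $(m\ge n)$ matrix $A$, with $\Pi$ a permutation, $Q^TQ=I_n$, and

$$R=\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix}$$

upper triangular, $R_{22}$ being of order $r$. A small $R_{22}$ certifies that $A$ has $r$ small singular values. The difficulty lies in the other direction: given such singular values, $\Pi$ must be chosen so that $R_{22}$ shows them. Column pivoting [1] does not always achieve this.

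Chan [2] chooses $\Pi$ by repeatedly setting aside the column at which a smallest right singular vector has its largest entry. The rule goes back to Golub, Klema, and Stewart [6] for $r=1$, and was also used by Foster [5]. Chan's main results are a bound on $\|R_{22}\|_2$ and a bound on each entry of $R_{22}$ [2, Theorems 3.1 and 3.2]. Chandrasekaran and Ipsen [3] place the algorithm in a family of greedy methods. Other permutations satisfy polynomial bounds [4, 7, 8], but those results concern different selection rules. For this algorithm we know of no earlier proof of the two theorems simpler than the original, to which the exposition in [9] still refers the reader.

In this paper, we obtain both theorems from a single inequality. Its use rests on the observation behind Wilkinson's growth bound for partial pivoting [11]: an elimination step with a largest entry as pivot can at most double the maximum norm. No result from the literature is assumed beyond the existence of the singular value decomposition.

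Section 2 describes one elimination step, and Section 3 repeats it to prove the theorems. Section 4 recovers Chan's *a posteriori* bounds and compares the two proofs. Sections 5 and 6 contain a remark on inexact singular vectors and an example. Neither is needed for the proof.

We write $x(k)$ for the $k$th entry of $x$, $e_k$ for the $k$th coordinate vector, and $E_k=\operatorname{span}(e_1,\dots,e_k)\subseteq\mathbb R^n$, with $E_0=\{0\}$. The singular values of $A$, which are also those of $R$, are $\sigma_1\ge\dots\ge\sigma_n$. Unmarked norms are 2-norms.

## 2. CANCELING ONE ENTRY

LEMMA 2.1. *Let $x,w\in E_k$, with $\|w\|=1$ and $|w(k)|=\|w\|_\infty$, and put $c=x(k)/w(k)$. Then*

$$x-cw\in E_{k-1},\qquad \|cw\|_\infty=|x(k)|,\qquad |c|\le\sqrt k\,|x(k)|.$$

*Proof.* The $k$th entry of $cw$ equals $x(k)$ and has the largest modulus. This gives the first two statements, and $|c|=\|cw\|\le\sqrt k\,\|cw\|_\infty$ gives the third. ∎

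In particular, passing from $x$ to $x-cw$ at most doubles the maximum norm.

## 3. CANCELING SEVERAL ENTRIES

We first recall the algorithm of [2]. Here $1\le r\le n$, and the columns of $W\in\mathbb R^{n\times r}$ are labeled $w_{n-r+1},\dots,w_n$.

**ALGORITHM RRQR($r$).** Start from any factorization $A\Pi=QR$ and $W=0$. For $k=n,n-1,\dots,n-r+1$:

1. Let $\delta_k$ be the smallest singular value of the leading $k$ by $k$ block of $R$. Let $w_k$ be a corresponding unit right singular vector, padded with zeros.
2. Take a permutation $P$ of the first $k$ positions such that $P^Tw_k$ has an entry of largest modulus in position $k$. Set $\Pi\leftarrow\Pi P$ and $W\leftarrow P^TW$.
3. Update $Q$ and $R$ so that $A\Pi=QR$ is again a *QR* factorization.

Since $R$ is triangular and $\|Rx\|=\|A\Pi x\|$, pass $k$ ends with a unit vector $w_k\in E_k$ such that

$$|w_k(k)|=\|w_k\|_\infty,\qquad \|Rw_k\|=\delta_k=\min_{x\in E_k,\ \|x\|=1}\|Rx\|. \tag{3.1}$$

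Later passes only reorder the first $k-1$ columns of $A\Pi$ together with the first $k-1$ entries of $w_k$, which does not affect (3.1). So (3.1) holds for the final $R$ and $W$, the only ones considered from now on.

The space $E_k$ has dimension $k$, so it shares a unit vector with the $(n-k+1)$-dimensional span of the right singular vectors of $R$ for $\sigma_k,\dots,\sigma_n$. Hence

$$\delta_k\le\sigma_k. \tag{3.2}$$

**The sweep.** Fix $i$ with $n-r<i\le n$, and let $T_i$ consist of rows $i,\dots,n$ of $R$. Given $x=x_n\in\mathbb R^n$, apply Lemma 2.1 for $k=n,\dots,i$ to form $x_{k-1}=x_k-c_kw_k\in E_{k-1}$. Then

$$x=x_{i-1}+\sum_{k=i}^n c_kw_k. \tag{3.3}$$

Now $T_i$ vanishes on $E_{i-1}$, and $\|T_iw_k\|\le\|Rw_k\|=\delta_k$. Therefore

$$\boxed{\ \|T_ix\|\le\sum_{k=i}^n|c_k|\,\delta_k.\ } \tag{3.4}$$

Both main results are instances of this inequality.

THEOREM 3.1 (Chan). *Let $R$ and $W$ be produced by* RRQR($r$), *and let $W_2$ consist of the last $r$ rows of $W$. Then $W_2$ is upper triangular and nonsingular, and*

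$$\|R_{22}\|\le\sqrt r\,\delta_{n-r+1}\|W_2^{-1}\|\le\sqrt r\,\sigma_{n-r+1}\|W_2^{-1}\|.$$

*Proof.* The first assertion holds because $w_k\in E_k$ and $w_k(k)\ne0$. Take $i=n-r+1$ and sweep $x=\binom{0}{y}$, where $y\in\mathbb R^r$. The last $r$ rows of (3.3) read $y=W_2c$, with $c=(c_i,\dots,c_n)^T$. For $k\ge i$ we have $E_i\subseteq E_k$, and so $\delta_k\le\delta_i$. Thus (3.4) gives

$$\|R_{22}y\|\le\delta_i\|c\|_1\le\sqrt r\,\delta_i\|W_2^{-1}y\|,$$

and (3.2) finishes the proof. ∎

THEOREM 3.2 (Chan). *Let $R$ be produced by* RRQR($r$). *For $n-r<i\le j\le n$,*

$$|r_{ij}|\le\sigma_j\sqrt j+\sum_{k=i}^{j-1}2^{j-1-k}\sigma_k\sqrt k\le2^{j-i}\sigma_i\sqrt n. \tag{3.5}$$

*The same bounds hold for the 2-norm of the whole segment $(r_{ij},\dots,r_{jj})$ of column $j$.*

*Proof.* Sweep $x=e_j$. The steps with $k>j$ do nothing. By Lemma 2.1, step $j$ has $|c_j|\le\sqrt j$. It cancels the only nonzero entry of $e_j$ and creates entries of modulus at most $1$. Each further step at most doubles the maximum norm, so for $i\le k<j$,

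$$|c_k|\le\sqrt k\,\|x_k\|_\infty\le2^{j-1-k}\sqrt k.$$

Since $T_ie_j=(r_{ij},\dots,r_{jj},0,\dots,0)^T$, the first bound is (3.4) with (3.2). The second follows from $\sigma_k\sqrt k\le\sigma_i\sqrt n$ and $1+1+2+\dots+2^{j-1-i}=2^{j-i}$, the left side being $1$ when $j=i$. ∎

Each term of the sum in (3.5) is thus the charge for one step of the sweep.

## 4. ENCLOSING THE SINGULAR VALUES

The *a posteriori* bounds of [2, Corollary 4.1] follow as well.

COROLLARY 4.1. *Let $R$ and $W$ be produced by* RRQR($r$). *For $1\le j\le r$, let $R^{(j)}$ and $W^{(j)}$ be their lower right $j$ by $j$ blocks. With $i=n-j+1$ and $\kappa=\sqrt j\,\|(W^{(j)})^{-1}\|$,*

$$\sigma_i/\kappa\le\delta_i\le\sigma_i\le\|R^{(j)}\|\le\kappa\sigma_i.$$

*Proof.* The proof of Theorem 3.1, with $j$ in place of $r$, gives $\|R^{(j)}\|\le\kappa\delta_i$. The span of the first $i$ right singular vectors of $R$ contains a unit vector $x$ annihilated by the first $i-1$ rows of $R$. Hence $\sigma_i\le\|Rx\|=\|T_ix\|\le\|R^{(j)}\|$. These two facts and (3.2) give the chain. ∎

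We now compare the argument with the original. The facts (3.1) and (3.2) are Chan's. He obtains them from an interlacing lemma and an induction on $r$ carrying four properties of $W$ [2, Lemmas 3.1 and 3.2]. Here it suffices to notice that (3.1) does not depend on the order of the first $k-1$ columns.

Chan then gives two separate arguments. For Theorem 3.1 he estimates $RW$ from above in the Frobenius norm and from below through its bottom block. For Theorem 3.2 he works along a row of $R$, bounds each entry in terms of all the preceding ones, and solves the resulting recurrence. A recurrence of the same kind appears in Sorensen and Embree's analysis of a related selection rule, where it bounds the inverse of a triangular matrix [10, Lemma 4.4].

The sweep is back substitution with $W_2$, and in that sense is the transpose of Chan's row argument. For Theorem 3.1 this is only a light rearrangement. The saving is that the same inequality now proves Theorem 3.2. One number, $\|x_k\|_\infty$, is carried from step to step in place of all earlier entries of a row, and the coefficients in (3.5) are read off directly.

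## 5. NOTE ON INEXACT SINGULAR VECTORS

The inequality (3.4) does not use the minimizing property of $w_k$. Suppose that step 1 returns any unit vector $w_k\in E_k$, for instance from inverse iteration, and define $\delta_k=\|Rw_k\|$. If the other steps are exact, Theorem 3.1 holds with $\max_{k>n-r}\delta_k$ in place of both $\delta_{n-r+1}$ and $\sigma_{n-r+1}$. The first bound in (3.5) holds with each $\sigma_k$ replaced by $\delta_k$. The proofs are the same.

## 6. AN EXAMPLE

Chan reports finding no matrix that achieves his *a priori* bounds [2, Section 6]. The sweep suggests making all nonzero entries of each $w_k$ equal in modulus, as in Wilkinson's worst case for partial pivoting.

Let $n\ge3$ and $M\ge1$, and let $A$ be the $n$ by $n$ matrix whose first two rows are

$$\begin{pmatrix}M&M&2M&4M&\cdots&2^{n-2}M\\1&-1&0&0&\cdots&0\end{pmatrix}$$

and whose other rows vanish. The two rows are orthogonal, so $\sigma_2=\sqrt2$ and $\sigma_3=\dots=\sigma_n=0$.

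Run RRQR($n-1$) from $\Pi=I$. At every pass the algorithm may choose

$$w_k=(e_1+\dots+e_{k-1}-e_k)/\sqrt k,\qquad P=I.$$

Indeed, $Aw_k=0$ for $k\ge3$, and $w_2$ is a smallest right singular vector of the first two columns. Those two columns span the range of $A$, so $|r_{2j}|$ is the distance from column $j$ to the line through column 1:

$$|r_{2j}|=2^{j-2}\frac{M}{\sqrt{M^2+1}}\qquad(3\le j\le n).$$

For $i=2$ and $j\ge3$, the first bound in (3.5) equals $2^{j-2}$. It is therefore attained in the limit $M\to\infty$. The example relies on the algorithm's freedom in choosing null vectors and breaking ties. Since Theorem 3.2 covers all such choices, the doubling cannot be removed from it.

## 7. CONCLUSION

Both of Chan's theorems come from canceling the trailing entries of a vector with the computed singular vectors and adding up the residuals incurred. An arbitrary vector gives the normwise bound. A coordinate vector gives the entrywise bound, with the powers of two supplied by the growth of the maximum norm under elimination.
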